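\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\S{\mathcal S}\def\T{\mathcal T}\def\N{\mathcal N}\def\X{\mathcal X}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cH{\mathcal H}
\def\cI{\mathcal I}\def\cL{\mathcal L}\def\cO{\mathcal O}\def\cQ{\mathcal Q}
\def\E{\mathbb E}\def\OPT{\mathrm{OPT}}
\title{\textbf{Optimal Weak Submodular Sensor Selection with Linearly Many Queries, and a Cubic Barrier under the Submodularity Ratio}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many function evaluations are needed to select among $n$ sensors under a budget when the objective has weak-submodularity constant $w$. Kaya et al.\ obtained a factor of at most $(1-e^{-1/w})/(2w^2)$, with high probability and under a martingale assumption. We give a deterministic algorithm that obtains $1-e^{-1/w}-\epsilon$ from $O_\epsilon(n)$ evaluations, for arbitrary costs and without knowing $w$. Both the factor and the order in $n$ are optimal. Since the hidden constant is large, we also give a simple sampling method that removes the martingale assumption and the factor $w^2$ at a cost polylogarithmic in $1/\epsilon$. Finally, we show that the linear bound fails if only the submodularity ratio $\gamma=1/w$ is controlled. Approaching $1-e^{-\gamma}$ then takes $\Omega(n^2)$ evaluations for every $\gamma<1$, and $\Omega(n^3)$ when $\gamma$ is small.
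\end{abstract}

\section{Introduction}\label{sec:intro}
The operator of a large sensor network can seldom afford to use all $n$ sensors and must choose a subset whose cost fits a budget $B$. The problem is NP-hard, and even evaluating the utility $f$ of one subset may be expensive. A selection method is therefore judged by its approximation factor and by its number of evaluations, or \emph{queries}.

For monotone submodular objectives, greedy selection achieves $1-1/e$ under a cardinality constraint~\cite{NWF}. Partial enumeration extends this factor to budgets~\cite{KMN,Svi,FNS}, and the number of queries was recently reduced to $O(n^2)$~\cite{Jiang}. Ene and Nguyen~\cite{EN} achieve $1-1/e-\epsilon$ with $(1/\epsilon)^{O(1/\epsilon^4)}n\log n$ queries. With $O_\epsilon(n)$ queries, the best published factor we know of is $1/2-\epsilon$~\cite{LFKK}.

Estimation objectives are often only weak submodular. Two common measures of this are the weak-submodularity constant (WSC) $w$ and the submodularity ratio $\gamma$~\cite{DK}. A WSC of $w$ implies a ratio of at least $1/w$. Under a cardinality constraint the ratio alone gives the optimal factor $1-e^{-\gamma}$, up to $\epsilon$, from linearly many random queries~\cite{Mirz,HFWK}. The factor $1-e^{-1/w}-\epsilon$ is also known for matroids; see~\cite{Multi,Fu} and the references there. Greedy guarantees for budgets appear in~\cite{Qian,Zhang}, for methods that rescan the ground set after each selection.

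Our starting point is the \textsc{Modified Randomized Greedy} (MRG) algorithm of Kaya, Hibbard, Tanaka, Topcu and Hashemi~\cite{Kaya}. They assume that the quality of its sampled choices, relative to the greedy choices, is a martingale with mean at least $\mu$. Their Theorem~1 then gives, with probability $1-\delta$, the factor
\begin{equation}\label{eq:old}
\frac1{2w^2}\left(1-\exp\left[-\frac1w\left(\mu-\frac{c_{\max}}B\sqrt{\frac U2\log\frac1\delta}\right)\right]\right).
\end{equation}
Here $\mu\le1$, $c_{\max}$ is the largest cost, and $U$ bounds the size of a feasible set.

In this work we improve that theorem and identify which hypothesis the improvement needs.
\begin{itemize}
\item \textsc{Slotted Threshold Greedy} (STG) deterministically achieves $1-e^{-1/w}-\epsilon$ with $O_\epsilon(n)$ queries (Theorem~\ref{thm:main}). The factor and the order in $n$ are optimal (Theorem~\ref{thm:opt}).
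\item \textsc{Potential-Guided Sampling} (PGS) achieves at least $\frac{1-\epsilon}2(1-e^{-1/w})$ with high probability, and nearly $1-e^{-1/w}$ when costs are small. It needs no probabilistic assumption and makes $O(n\log^2(1/\epsilon))$ queries for fixed $w$ and $\delta$ (Theorem~\ref{thm:pgs}).
\item Under the submodularity ratio alone, approaching $1-e^{-\gamma}$ requires $\Omega(n^2)$ queries for every $\gamma<1$, and even the factor $0.9\gamma$ requires $\Omega(n^3)$ for small $\gamma$ (Theorem~\ref{thm:sep}). A budget thus separates two notions that a cardinality constraint does not.
\end{itemize}

Several ingredients are borrowed. Guessing marginal values and buying the cheapest element that meets each guess is due to~\cite{BV,EN}, and~\cite{EN} is the closest algorithm to STG. Drawing one element independently from each slot is the lossless relaxation of~\cite{Multi}. Querying blocks of elements comes from~\cite{Kuhnle}, searching with increasingly accurate tests from~\cite{ESZ}, and the estimate of the optimum from~\cite{LFKK}. The potential of PGS is related to the distorted objectives of~\cite{HFWK}. Our lower bounds hide an optimal set as in~\cite{NW,HFWK}. A quadratic bound for other function classes, with queries restricted to feasible sets, appears in~\cite{AYZ}.

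Section~\ref{sec:motiv} illustrates the size of the improvement and Section~\ref{sec:back} collects background. Sections~\ref{sec:stg} and~\ref{sec:pgs} treat STG and PGS. Section~\ref{sec:hard} proves the lower bounds.

\section{Motivation: Repeated Selection in Large Constellations}\label{sec:motiv}
In the satellite application of~\cite{Kaya}, a new subset is chosen at every time step, and each query computes an estimation error. Enumerating pairs or triples of satellites is unattractive there. On the other hand, \eqref{eq:old} decays like $w^{-3}$, so it certifies little once the objective is moderately far from submodular. Our guarantees decay like $w^{-1}$. Table~\ref{tab} evaluates them for costs in $[1,2]$ and $B=25$, one of the settings of~\cite{Kaya}.

\begin{table}[h]\centering
\caption{Worst-case factors as $\epsilon\to0$. These are values of the bounds, not experimental results.}\label{tab}
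\begin{tabular}{|l||c|c|c|}\hline
&$w=1$&$w=2$&$w=5$\\\hline\hline
MRG, upper limit of \eqref{eq:old}&0.316&0.049&0.004\\\hline
PGS, $c_{\max}/B=0.08$&0.601&0.369&0.168\\\hline
STG, any costs&0.632&0.393&0.181\\\hline
\end{tabular}
\end{table}

\section{Preliminaries and Background}\label{sec:back}
\subsection{Notation}
Let $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. For a set function $f$, write $f(\cQ\mid\S)=f(\S\cup\cQ)-f(\S)$ and $f_j(\S)=f(\{j\}\mid\S)$. All objectives are monotone nondecreasing with $f(\emptyset)=0$. Any subset of the ground set $\N$ may be queried.

\subsection{Budget-Constrained Maximization}
With $c(\S)=\sum_{j\in\S}c_j$, the problem is
\begin{equation}\label{eq:prob}
\max_{\S\subseteq\N}f(\S)\quad\text{s.t.}\quad c(\S)\le B.
\end{equation}
Let $\S^*$ be an optimal set and $\OPT=f(\S^*)$. We assume $0<c_j\le B$. Costlier sensors can be deleted, and the set $\mathcal Z$ of free sensors can be selected at the outset, with $f$ replaced by $f(\cdot\mid\mathcal Z)$. We also assume $\OPT>0$, which Lemma~\ref{lem:est} tests.

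\subsection{Weak Submodularity}
\begin{definition}[WSC]
A function $f$ has WSC at most $w\ge1$ if $f_j(\T)\le wf_j(\S)$ for all $\S\subseteq\T$ and all $j$.
\end{definition}
\begin{definition}[Submodularity ratio~\cite{DK}]
A function $f$ has submodularity ratio at least $\gamma\in(0,1]$ if, for all disjoint $\S$ and $\T$,
\begin{equation}\label{eq:ratio}
\sum\nolimits_{j\in\T}f_j(\S)\ge\gamma f(\T\mid\S).
\end{equation}
\end{definition}
Until Section~\ref{sec:sep}, $f$ has WSC at most $w$ and $\gamma=1/w$. Part (b) below contains \eqref{eq:ratio}. It also allows each gain to be measured at a different earlier moment, while losing the factor $w$ only once.

\begin{lemma}\label{lem:basic}
(a) If $\S\subseteq\T$, then $f(\cQ\mid\T)\le wf(\cQ\mid\S)$.

(b) If $\S_1,\dots,\S_p\subseteq\S$ and $\cA\subseteq\S\cup\cQ_1\cup\dots\cup\cQ_p$, then
\[
\gamma\big(f(\cA)-f(\S)\big)\le\sum\nolimits_{i}f(\cQ_i\mid\S_i).
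\]

(c) For any objective $g$ and $M>0$, passing to $\min\{g,M\}$ preserves a bound on the WSC, and also a bound on the submodularity ratio.
\end{lemma}
\begin{proof}
For (a), add the elements of $\cQ$ one at a time to both sets. For (b), monotonicity gives $f(\cA)-f(\S)\le\sum_if(\cQ_i\mid\S\cup\cQ_1\cup\dots\cup\cQ_{i-1})$, and (a) applies to each term. For (c), a truncated gain equals $\min\{g(\cQ\mid\S),(M-g(\S))_+\}$. The cap decreases as $\S$ grows, which proves the first claim. The second follows from $\sum_j\min\{x_j,D\}\ge\min\{\sum_jx_j,D\}$ for nonnegative $x_j$ and $D$.
\end{proof}

The next lemma adapts~\cite[Section 3.1]{LFKK} to weak submodularity.
\begin{lemma}[Estimating the optimum]\label{lem:est}
With $n$ queries and no knowledge of $w$, one can compute $\Gamma$ such that $\Gamma/(4w)\le\OPT\le2w\Gamma$.
\end{lemma}
\begin{proof}
Start from $\S=\emptyset$, visit each sensor once, and add $j$ if $f_j(\S)\ge c_jf(\S)/B$. Let $\Gamma$ be the final value of $f(\S)$. Lemma~\ref{lem:basic}(b), applied to the rejected elements of $\S^*$, gives $\gamma(\OPT-\Gamma)\le\Gamma$. Hence $\OPT\le2w\Gamma$.

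If $\S$ is feasible, then $\Gamma\le\OPT$. Otherwise let $\cQ$ be its shortest suffix of cost above $B$. The selection rule gives $f(\cQ\mid\S\setminus\cQ)\ge f(\S\setminus\cQ)$, so $\Gamma\le2f(\cQ\mid\S\setminus\cQ)$. Since $\cQ$ is a union of two feasible sets, Lemma~\ref{lem:basic}(a) bounds this by $4w\OPT$.
\end{proof}

\section{Optimal Approximation Factors with Linearly Many Queries}\label{sec:stg}
We reserve a slot for each of the costliest elements of $\S^*$ and compete with the other elements by thresholding. The budget left for thresholding is unknown and may be an arbitrarily small fraction of $B$. We first show how to handle this without a logarithmic number of passes.

\subsection{Reaching a Target at an Unknown Cost Scale}
Fix an objective $h$, a target $G>0$ and an integer $m\ge2$. Call $\cC$ a \emph{cover} if $h(\cC)\ge G$.

A \emph{scan} with threshold $\theta$ starts from $\cC=\emptyset$ and visits a list of disjoint blocks of sensors. It adds a block $\cQ$ if $h(\cQ\mid\cC)\ge\theta c(\cQ)$. It stops and \emph{succeeds} as soon as $\cC$ is a cover. Before its last block the value is below $G$, so a successful scan has
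\begin{equation}\label{eq:scan}
c(\cC)\le G/\theta+c(\text{last block added}).
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Cover}$(h,G)$}\label{alg:cover}
\begin{algorithmic}[1]
\STATE If $h(\N)<G$, return $\emptyset$. Sort $\N$ by nondecreasing cost.
\STATE Let $\cC$ be the shortest prefix that is a cover, and $a$ the cost of its last sensor.
\WHILE{$R:=c(\cC)/a>12^3$}
\STATE $\lambda\gets aR^{1/3}$, $K\gets\lceil R^{1/3}\rceil$
\STATE Cut the sensors of cost at most $\lambda$ into consecutive blocks of size $K$ (the last may be shorter).
\STATE Scan the blocks with $\theta=G/(2K\lambda)$. On success replace $\cC$ by the result; otherwise set $a\gets\lambda$.
\ENDWHILE
\STATE For each $\lambda=a(1+1/m)^i\le2m\,c(\cC)$, $i=0,1,\dots$, scan the singletons in sorted order with $\theta=(m+1)G/\lambda$.
\STATE \textbf{return} the cheapest cover found.
\end{algorithmic}
\end{algorithm}

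\begin{definition}[Witness]
A set $\cL$ is a \emph{witness} if $\sum_ih(\cQ_i\mid\cC_i)\ge(m+1)G$ whenever $\cC$ is not a cover, every $\cC_i\subseteq\cC$, and $\cL\subseteq\cC\cup\bigcup_i\cQ_i$.
\end{definition}

\begin{lemma}[Performance of \textsc{Cover}]\label{lem:cover}
Algorithm~\ref{alg:cover} always makes $O(nm\log m)$ evaluations of $h$. If $\cL$ is a witness, it returns a cover of cost at most $c(\cL)/m+\max_{j\in\cL}c_j$.
\end{lemma}
\begin{proof}
Initially $R\le n$. A failed iteration replaces $R$ by $R^{2/3}$. By \eqref{eq:scan}, a successful one gives $c(\cC)\le3K\lambda\le6aR^{2/3}$. In both cases $R$ at least halves, because $R>12^3$. An iteration takes at most $\lceil n/K\rceil\le2nR^{-1/3}$ evaluations, and these bounds sum geometrically to $O(n)$. After the loop $R\le12^3$, so line 8 performs $O(m\log m)$ scans.

Now let $\cL$ be a witness and $\ell=c(\cL)$. Suppose that the blocks of a scan cover $\cL$ and that those meeting $\cL$ cost at most $(m+1)G/\theta$ in total. Then the scan succeeds no later than the last block meeting $\cL$. Otherwise the rejected blocks meeting $\cL$ would have gains summing to less than $(m+1)G$, contrary to the definition of a witness.

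We claim that $a\le\ell$ throughout. Taking $\cC=\emptyset$ and $\cQ_1=\cL$ in the definition shows that $\cL$ is a cover. So initially $a\le\max_{j\in\cL}c_j\le\ell$. Consider an iteration with $\ell\le\lambda$; its blocks cover $\cL$. A block containing $j\in\cL$ costs at most $K(c_j+s)$, where $s$ is the difference between its largest and smallest costs. The blocks are consecutive, so these differences sum to at most $\lambda$. The blocks meeting $\cL$ therefore cost at most $K(\ell+\lambda)\le2K\lambda$, and the scan succeeds. Thus $a$ is raised to $\lambda$ only if $\lambda<\ell$.

If $c(\cC)\le\ell/m$ after the loop, we are done. Otherwise $a\le\ell<m\,c(\cC)$, and line 8 tries some $\lambda\in[\ell,(1+1/m)\ell]$. That scan succeeds no later than the last sensor of $\cL$. By \eqref{eq:scan} and the sorted order, its cost is at most $\lambda/(m+1)+\max_{j\in\cL}c_j$, as required.
\end{proof}

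\subsection{Budget-Constrained Sensor Selection}
Let $m=\lceil6/\epsilon\rceil$. STG maintains a set $\cI$ and a table with $m^2$ rows, the slots, and $m$ columns. Each cell is blank or holds a sensor, and repetitions are allowed. For $\sigma\in[m]^{m^2}$, let $\X=\X(\sigma)$ consist of $\cI$ and the sensors in the cells $(i,\sigma_i)$. Define $\X^{-i}$ in the same way without row $i$. Expectations are over uniform $\sigma$ and are computed exactly, using $m^{m^2}$ queries for each expected value of $f$.

Put $F=\E f(\X)$. The set $\X^{-i}$ is independent of $\sigma_i$, so
\begin{equation}\label{eq:cell}
\text{writing $j$ in a blank cell of row $i$ raises $F$ by }\tfrac1m\,\E f_j(\X^{-i}).
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Slotted Threshold Greedy} (STG)}\label{alg:stg}
\begin{algorithmic}[1]
\STATE Compute $\Gamma$ as in Lemma~\ref{lem:est}.
\FOR{each $u=2^p\Gamma/(4m^4)$ with $p\in\mathbb Z$ and $1\le2^p\le8m^2$, and each choice of $v_{i,t},G_t\in\{0,u,\dots,2m^3u\}$ for $i\in[m^2]$, $t\in[m]$}
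\STATE Clear the table and set $\cI\gets\emptyset$.
\FOR{$t=1,\dots,m$}
\FOR{$i=1,\dots,m^2$}
\STATE If $v_{i,t}>0$, write in cell $(i,t)$ a cheapest $j$ with $\E f_j(\X^{-i})\ge v_{i,t}$, if there is one.
\ENDFOR
\STATE If $G_t>0$, add \textsc{Cover}$(h,G_t)$ to $\cI$, where $h(\cC)=\E f(\cC\mid\X)$.
\ENDFOR
\STATE Record every feasible set $\X(\sigma)$.
\ENDFOR
\STATE \textbf{return} a recorded set $\S_{\rm stg}$ of largest value.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance of STG]\label{thm:main}
For $0<\epsilon<1/2$, STG makes at most $2^{O(\epsilon^{-3}\log(1/\epsilon))}\,n$ queries and returns a feasible solution of \eqref{eq:prob}. If $f$ has WSC at most $w$, then
\[
f(\S_{\rm stg})\ge\big(1-e^{-1/w}-\epsilon\big)f(\S^*).
\]
\end{theorem}
\begin{proof}
The outer loop has $O(\log m)\,(2m^3+1)^{m^3+m}$ iterations. By Lemma~\ref{lem:cover}, each computes $O(nm^3)$ expectations. This gives the query bound. The all-zero guesses record $\emptyset$, so a feasible set is returned.

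If $w>m$, the claimed factor is negative. Assume $w\le m$. By Lemma~\ref{lem:est}, one of the values tried satisfies $\OPT/(2m^3)\le u\le\OPT/m^3$. Fix this $u$.

\emph{Splitting the optimum.} List $\S^*$ by nonincreasing cost. Divide the first $m^2$ positions into $m$ consecutive batches of $m$ positions; batches are short or empty if $\S^*$ runs out. Some batch $\cD$ satisfies $f(\cD\mid\cH)\le\OPT/m$, where $\cH=\{o_1,\dots,o_k\}$ is the union of the earlier batches. Let $\cL=\S^*\setminus(\cH\cup\cD)$ and $V=f(\cH\cup\cL)$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:V}
(1-w/m)\OPT\le V\le\OPT.
\end{equation}
If $\cL\ne\emptyset$, then $|\cD|=m$, and therefore
\begin{equation}\label{eq:b}
c(\cL)/m+\max_{j\in\cL}c_j\le b:=c(\cL\cup\cD)/m.
\end{equation}

\emph{Choosing the guesses.} We fix the guesses in the order in which they are used, maintaining three invariants. Entries of row $i\le k$ cost at most $c_{o_i}$. The other rows stay blank. Each cover added to $\cI$ costs at most $b$. Since $c(\cH)+mb\le B$, the invariants make every realization of $\X$ and of $\X^{-i}\cup\{o_i\}$ feasible.

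Consider round $t$. For $i\le k$, let $\Delta_i=\E f_{o_i}(\X^{-i})$ at the moment cell $(i,t)$ is reached. Feasibility gives $\Delta_i\le\OPT\le2m^3u$. We may thus take $v_{i,t}$ to be $\Delta_i$ rounded down to a multiple of $u$. The sensor $o_i$ meets this guess, so the one written is no more expensive. For $i>k$ take $v_{i,t}=0$.

Let $\Delta=\sum_i\Delta_i$. Let $F_t$ be the value of $F$ after round $t$, and $F'$ its value just before line 8 in that round. By \eqref{eq:cell},
\begin{equation}\label{eq:g1}
F'-F_{t-1}\ge\frac{\Delta-m^2u}m\ge\frac\Delta m-\frac{\OPT}{m^2}.
\end{equation}

Put $W=\gamma(V-F')-\Delta\le\OPT$, and take $G_t$ to be $W_+/(m+2)$ rounded down to a multiple of $u$. If $G_t>0$, we claim that $\cL$ is a witness. Let $h(\cC)<G_t$, let $\cC_r\subseteq\cC$, and let $\cL\subseteq\cC\cup\bigcup_r\cQ_r$. For each fixed $\sigma$, the earlier sets $\X^{-i}$ are contained in the current $\X$. Apply Lemma~\ref{lem:basic}(b) with $\cA=\cH\cup\cL$ and $\S=\X\cup\cC$, measuring $o_i$ at its earlier set and $\cQ_r$ at $\X\cup\cC_r$. Averaging over $\sigma$ gives
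\[
\gamma\big(V-F'-h(\cC)\big)\le\Delta+\sum\nolimits_rh(\cQ_r\mid\cC_r).
\]
The last sum is therefore at least $W-G_t\ge(m+1)G_t$, which proves the claim. By Lemma~\ref{lem:cover} and \eqref{eq:b}, line 8 adds a cover of cost at most $b$, so the invariants persist. Whether or not $G_t>0$,
\begin{equation}\label{eq:g2}
F_t-F'\ge G_t\ge\frac{W_+}{m+2}-u\ge\frac Wm-\frac{3\OPT}{m^2}.
\end{equation}

\emph{Summing the gains.} Adding \eqref{eq:g1} and \eqref{eq:g2} and using $F'\le F_t$ yields
\[
F_t-F_{t-1}\ge\frac\gamma m(V-F_t)-\frac{4\OPT}{m^2}.
\]
As $F_0=0$, it follows that $V-F_m\le(1+\gamma/m)^{-m}V+4\OPT/m$. Moreover $(1+\gamma/m)^{-m}\le e^{-\gamma+\gamma^2/(2m)}\le e^{-\gamma}+1/m$. By \eqref{eq:V} and $w(1-e^{-\gamma})\le1$,
\[
F_m\ge(1-e^{-\gamma})V-\frac{5\OPT}m\ge\Big(1-e^{-\gamma}-\frac6m\Big)\OPT.
\]
All realizations of $\X$ are feasible, and one of them has value at least their mean $F_m$.
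\end{proof}

The query bound does not depend on $w$, $B$ or the costs. For $w=1$, it removes the factor $\log n$ from the bound of~\cite{EN} and lowers the power of $1/\epsilon$ in the exponent from four to three. The constant is nevertheless far too large for practical use.

\section{A Randomized Method without the Martingale Assumption}\label{sec:pgs}
We now give a method with moderate constants, assuming that the bound $w$ is known. It draws one sensor at a time, so no sample size has to be matched to the unknown number of selections. Scale the costs so that $B=1$, and put $\eta=\epsilon\gamma/8$. For a guess $T$ of the optimum, define
\[
g_j(\S)=\min\{f_j(\S),f(\{j\})\},\qquad
\Phi(y,t)=e^{(1+\gamma)t}\big(y-T+(1+\eta)Te^{-\gamma t}\big).
\]
A positive value of $\Phi(f(\S),c(\S))$ means that $\S$ is less than $\eta T$ below the ideal greedy curve $T(1-e^{-\gamma c(\S)})$. Algorithm~\ref{alg:trial} accepts a sensor only if it increases this potential.

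\begin{algorithm}[t]
\caption{One trial of \textsc{Potential-Guided Sampling} (PGS) with guess $T$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE $\S\gets\emptyset$
\FOR{$s$ iterations}
\STATE Draw $j\in\N$ uniformly at random.
\IF{$j\notin\S$ and $\Phi(f(\S)+g_j(\S),c(\S)+c_j)>\Phi(f(\S),c(\S))$}
\STATE If $c(\S)+c_j>1$, \textbf{return} the better of $\S$ and $\{j\}$.
\STATE $\S\gets\S\cup\{j\}$. If $f(\S)\ge(1-e^{-\gamma})T$, \textbf{return} $\S$.
\ENDIF
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

Let $T_i=(1+\epsilon/2)^i\,\Gamma/(4w)$, and let $M$ be the least index with $T_M>2w\Gamma$. PGS bisects the index interval $[-1,M]$ until its endpoints are adjacent. A successful trial raises the lower endpoint and a failed one lowers the upper endpoint. The output $\S_{\rm pgs}$ is the best set returned, or $\emptyset$ if there is none. There are at most $J=\lceil\log_2(M+1)\rceil$ trials, and we set $s=\lceil7n\ln(120J/(\epsilon\delta))\rceil$.

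\begin{theorem}[Performance of PGS]\label{thm:pgs}
Let $0<\epsilon,\delta<1/2$. PGS makes $O(nJ\log(J/(\epsilon\delta)))$ queries, where $J=O(\log(1/\epsilon)+\log\log(4w))$. Its output is feasible, and with probability at least $1-\delta$,
\[
f(\S_{\rm pgs})\ge(1-\epsilon)\rho f(\S^*),\qquad
\rho:=\max\Big\{\frac{1-e^{-1/w}}2,\ 1-e^{-(1-c_{\max}/B)/w}\Big\}.
\]
\end{theorem}
\begin{proof}
Feasibility and the query bound are immediate. The potential starts at $\eta T>0$ and never decreases, because $f_j(\S)\ge g_j(\S)$. At a return in line 5, positivity gives both
\[
f(\S)\ge(1-e^{-\gamma(1-c_{\max})}-\eta)T\quad\text{and}\quad f(\S)+f(\{j\})\ge(1-e^{-\gamma}-\eta)T.
\]
Since $\gamma/4\le\rho\le1-e^{-\gamma}$, every successful trial returns value at least $(1-\epsilon/2)\rho T$.

Next let $T\le\OPT$, and consider a trial that is still running. Put
\[
D=T-f(\S),\qquad Z=(1+\eta)Te^{-\gamma c(\S)}-D>0.
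\]
As $f(\S)<(1-e^{-\gamma})T$, we have $D\ge T/e$ and $Z\le f(\S)+\eta T\le2\gamma T$. In particular, $\gamma D\ge Z/6$.

For $j\notin\S$, let $x_j$ be the positive part of the relative increase of $\Phi$ tested in line 4. Expanding $\Phi$ and using $c_j\le1$ gives
\begin{align*}
Zx_j&=e^{(1+\gamma)c_j}\Big(g_j(\S)-D(1-e^{-\gamma c_j})+Ze^{-\gamma c_j}(1-e^{-c_j})\Big)_+\\
&\ge g_j(\S)-\gamma Dc_j+Zc_j/6.
\end{align*}
Let $\cA=\S^*\setminus\S$. Lemma~\ref{lem:basic}(b), with each sensor measured at $\S$ or at $\emptyset$, gives $\sum_{j\in\cA}g_j(\S)\ge\gamma D$. Hence
\[
Z\sum\nolimits_{j\in\cA}x_j\ge\gamma D\,(1-c(\cA))+\frac Z6\,c(\cA)\ge\frac Z6.
\]
It follows that $\sum_jx_j/(1+x_j)\ge1/7$.

Consider the variable that equals $1/\Phi$ while the trial runs and $0$ after it succeeds. Each draw multiplies its expectation by at most $1-1/(7n)$. A running trial has $\Phi\le2e^2\gamma T$, so Markov's inequality bounds the failure probability by
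\[
\frac{2e^2\gamma}\eta\,e^{-s/(7n)}\le\frac{120}\epsilon\,e^{-s/(7n)}\le\frac\delta J.
\]
With probability at least $1-\delta$, no trial with $T\le\OPT$ fails. The guess at the final upper endpoint then exceeds $\OPT\ge T_0$. So the lower endpoint is a successful trial with $T\ge\OPT/(1+\epsilon/2)$, which proves the claim.
\end{proof}

The first term of $\rho$ is \eqref{eq:old} with $\mu=1$, no deviation term and no factor $w^2$. The confidence level affects only the number of queries.

\section{Lower Bounds on the Number of Queries}\label{sec:hard}
We say that an algorithm \emph{achieves} a factor if it does so with probability at least $1/2$ on every instance. In each construction, $\N$ consists of one or two classes of equal size, and costs depend only on the class. A feasible set $\cO$ is formed by drawing a fixed number of sensors uniformly from each class. All parameters other than $n$ are constants.

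\begin{lemma}[Hidden optimum]\label{lem:hide}
Suppose that feasible sets have fewer than $K$ elements, and that $f$ agrees with a function $\bar f$ independent of $\cO$ whenever $|\S|\ge K$ or $|\S\cap\cO|<d$. Suppose also that $f(\S)<\rho f(\cO)$ for all feasible $\S$ with $|\S\cap\cO|<d$. Then achieving $\rho$ requires $\Omega(n^d)$ queries.
\end{lemma}
\begin{proof}
Fix the random bits of an algorithm with query limit $Q$ and answer by $\bar f$. Its queries and output are at most $Q+1$ sets independent of $\cO$. A fixed set of size below $K$ contains $d$ elements of $\cO$ with probability $O(n^{-d})$. Unless this happens for one of these sets, the run on $f$ is identical and unsuccessful. The success probability is thus $O((Q+1)n^{-d})$.
\end{proof}

\subsection{Bounded Weak-Submodularity Constant}
The following statement adapts known arguments~\cite{NW,HFWK,Kuhnle,LFKK} to the WSC.
\begin{theorem}[Optimality of STG]\label{thm:opt}
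Fix $w\ge1$ and $\epsilon>0$. For objectives with WSC at most $w$, even with unit costs, achieving $1-e^{-1/w}+\epsilon$ requires $\Omega(n^d)$ queries for every fixed $d$. Achieving any positive constant requires $\Omega(n)$ queries.
\end{theorem}
\begin{proof}
Let $|\cO|=B=k>d$ and $r=1-\gamma/k$. Put $q(i)=r^i$ for $i\le d$ and $q(i)=r^d(1-(i-d)/k)$ for $d\le i\le k$. Define
\[
f(\S)=\min\big\{1-r^{|\S\setminus\cO|}q(|\S\cap\cO|),\ 1-d/k\big\}.
\]
The decrement $q(i)-q(i+1)$ is $\gamma r^i/k$ for $i<d$ and $r^d/k$ afterwards. No decrement exceeds $w$ times an earlier one. Before truncation, the gains of sensors outside $\cO$ only decrease. So the WSC is at most $w$, by Lemma~\ref{lem:basic}(c).

Bernoulli's inequality gives $q(i)\le r^i$, so all sufficiently large sets have value $1-d/k=f(\cO)$. Lemma~\ref{lem:hide} applies with $\bar f=\min\{1-r^{|\S|},1-d/k\}$ and any $\rho>(1-r^k)/(1-d/k)$. This quotient tends to $1-e^{-\gamma}$ as $k\to\infty$.

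For the last claim, take $|\cO|=B=d=1$ and $f(\S)=\min\{1,|\S|/K+|\S\cap\cO|\}$ with $K$ large.
\end{proof}

\subsection{Bounded Submodularity Ratio}\label{sec:sep}
\begin{theorem}[Separation]\label{thm:sep}
Consider \eqref{eq:prob} for objectives with submodularity ratio at least $\gamma$.

(a) For every $\gamma\in(0,1)$ there is $\epsilon>0$ such that achieving $1-e^{-\gamma}-\epsilon$ requires $\Omega(n^2)$ queries.

(b) There is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, achieving $0.9\gamma$ requires $\Omega(n^3)$ queries.
\end{theorem}

For (a) we use two nearly equal costs. A random-walk martingale moves value from feasible sets to barely infeasible ones without changing the average gain of a hidden sensor.

\begin{proof}[Proof of (a)]
Let $\theta=(1-\gamma)/4$ and $\beta=\gamma+3\theta<1$. Let $k$ be large and even. Every $o(\cdot)$ below refers to $k\to\infty$ and is uniform over sets. The classes have costs $2k+1$ and $2k-1$, the budget is $2k^2$, and $\cO$ has $k/2$ sensors of each class. Let $z(\S)$ be the number of expensive sensors in $\S$ minus the number of cheap ones. A set is feasible exactly when $|\S|<k$, or $|\S|=k$ and $z(\S)\le0$.

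\emph{Construction.} Let $W_t$ be a simple random walk started at $0$, and define
\[
\varphi(z)=\min\{1,(1-zk^{-1/4})_+\},\qquad p(\S)=\E\,\varphi\big(z(\S)+W_{(k-|\S|)_+}\big).
\]
The central limit theorem gives $p(\emptyset)=1/2+o(1)$. Adding a sensor changes $p$ by at most $k^{-1/4}$. If $|\S|<k$, the changes for the two classes sum to zero. Put
\[
R(\S)=\Big(1-\frac\gamma k\Big)^{\min\{|\S|,k\}}\Big(1-\frac{\gamma+\theta}k\Big)^{(|\S|-k)_+}\Big(1+\frac\gamma k\big(p(\S)-p(\emptyset)\big)\Big).
\]
Set $q(0)=q(1)=1$, $q(k)=0$, and
\[
q(i+1)=q(i)\,\frac{1-(\gamma+\theta)/(k-i)}{1-\gamma/k}\qquad(1\le i\le k-2).
\]
Finally, let $f(\S)=1-R(\S)q(|\S\cap\cO|)$.

Fix $\S$ with $i=|\S\cap\cO|<k$, and write $y_j=f_j(\S)/(1-f(\S))$ for $j\notin\S$. If $j\notin\cO$ or $i=0$, then
\begin{equation}\label{eq:y1}
ky_j=\gamma+o(1)\ \text{ for }|\S|<k,\qquad ky_j=\gamma+\theta+o(1)\ \text{ for }|\S|\ge k.
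\end{equation}
If $j\in\cO$ and $1\le i\le k-2$, then $1-y_j=(1-\frac{\gamma+\theta}{k-i})(1-\frac\zeta k)$ with $-o(1)\le\zeta\le\theta+o(1)$. Thus
\begin{equation}\label{eq:y2}
\frac\gamma{k-i}\le y_j\le\frac\beta{k-i}.
\end{equation}
If $j\in\cO$ and $i=k-1$, then $y_j=1$. In particular $f$ is monotone, and $f(\emptyset)=0$.

\emph{The ratio.} Inequality \eqref{eq:ratio} is trivial if $\cO\subseteq\S$. Otherwise add $\T\cap\cO$ first and the rest of $\T$ afterwards. By \eqref{eq:y1}, each $j\in\T\setminus\cO$ contributes at most $(1-f(\S))\beta/k$ to $f(\T\mid\S)$, while $y_j\ge\gamma\beta/k$. It therefore suffices to treat $\T\subseteq\cO\setminus\S$, and we may assume $i\le k-2$.

Let $s=|\T|/(k-i)$. The upper bound in \eqref{eq:y2} also holds for $i=0$. Apply it to the successive additions and use $1-\beta x\ge(1-x)^\beta$. The product telescopes, giving
\begin{equation}\label{eq:joint}
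\frac{f(\T\mid\S)}{1-f(\S)}\le1-(1-s)^\beta\le s-(2^{1-\beta}-1)\min\{s,1-s\}.
\end{equation}
The first inequality is trivial for $s=1$. The second holds because $(1-s)^\beta-(1-s)$ is concave and vanishes at $0$ and $1$.

If $i\ge1$ or $|\S|\ge k$, then \eqref{eq:y1} and \eqref{eq:y2} give $\sum_{j\in\T}y_j\ge\gamma s$. Otherwise the $k$ numbers $y_j-\gamma/k$, $j\in\cO$, are $o(1/k)$, and they sum to zero because $\cO$ is balanced between the classes. In that case $\sum_{j\in\T}y_j\ge\gamma s-o(1)\min\{s,1-s\}$. In both cases \eqref{eq:joint} yields \eqref{eq:ratio} for large $k$.

\emph{The gap.} Let $\S$ be feasible with $|\S\cap\cO|\le1$, so that $1-f(\S)=R(\S)$. If $|\S|=k$, then $p(\S)=1$ and $R(\S)=(1-\frac\gamma k)^k(1+\frac{\gamma+o(1)}{2k})$. If $|\S|<k$, then $R(\S)\ge(1-\frac\gamma k)^{k-1}(1-\frac{\gamma+o(1)}{2k})$. Both expressions equal
\[
e^{-\gamma}\Big(1+\frac{\gamma-\gamma^2+o(1)}{2k}\Big).
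\]
As $\gamma<1$, we can fix $k$ and $\epsilon>0$ so that all such sets have $f(\S)\le1-e^{-\gamma}-2\epsilon$.

Truncate $f$ at $1-\epsilon$, which preserves the ratio by Lemma~\ref{lem:basic}(c). Since $q\le1$ and $R$ decays geometrically, all sufficiently large sets now have value $1-\epsilon=f(\cO)$. Apply Lemma~\ref{lem:hide} with $d=2$, $\bar f=\min\{1-R,1-\epsilon\}$ and $\rho=1-e^{-\gamma}-\epsilon$.
\end{proof}

For (b), the hidden sensors must retain enough total gain even after one of them has been found.

\begin{proof}[Proof of (b)]
For integers $b\ge0$, let $t_b=1-(\frac k{k+1})^{(k+1-b)_+}$. Then $k(t_b-t_{b+1})=1-t_b$ for $b\le k$, and $t_b=0$ for $b>k$. The number $\alpha=\frac12+\frac1{2k}+t_0^2$ tends to $\frac12+(1-1/e)^2<0.9$. Fix $k$ with $\alpha<0.9$.

Large sensors cost $k+1$, small ones cost $1$, and $B=3k+2$. The set $\cO$ has two large and $k$ small sensors. For a set $\S$ with $a$ large and $b$ small sensors, define
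\[
\psi(\S)=\begin{cases}t_0^2-t_b^2,&a=0,\\ \alpha-t_b,&a=1,\\ \alpha+a-2+\mathbf 1[b>k],&a\ge2,\end{cases}
\qquad\Psi(\S)=\psi(\S)+(|\S\cap\cO|-2)_+.
\]
The increments $\Delta_L$ and $\Delta_S$ of $\psi$ from a large and a small sensor lie in $[0,1]$. We claim that
\begin{equation}\label{eq:sum}
\sum\nolimits_{j\in\cO\setminus\S}\Psi_j(\S)\ge1\qquad\text{whenever }\cO\not\subseteq\S.
\end{equation}
If $|\S\cap\cO|\ge2$, the last term of $\Psi$ gives this. Otherwise $\cO\setminus\S$ contains two large and $k-1$ small sensors, or one large and $k$ small ones. The first alternative holds if $a=0$. There are three cases.
\begin{itemize}
\item If $a\ge2$, or $a=1$ and $b>k$, then $\Delta_L=1$.
\item If $a=1$ and $b\le k$, then $\Delta_L=t_b\ge\Delta_S$ and $\Delta_L+k\Delta_S=1$.
\item If $a=0$, put $t=t_b$, so that $2\Delta_L=1+1/k-2t(1-t)$. This suffices when $b>k$. When $b\le k$, the remainder is supplied by
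\[
(k-1)\Delta_S=\Big(1-\frac1k\Big)\Big(2t(1-t)-\frac{(1-t)^2}k\Big)\ge2t(1-t)-\frac1k.
\]
\end{itemize}

Let $\gamma\le1/2$ and $g(\S)=\gamma\Psi(\S)+4\gamma^2|\S|$. Every gain $g_j(\S)$ with $j\notin\S$ lies in $[4\gamma^2,4\gamma]$. Hence $g$, and with it $\min\{g,1\}$, satisfies \eqref{eq:ratio}. Define the monotone function $f$ by $f(\S)=1$ if $\cO\subseteq\S$ and $f(\S)=\min\{g(\S),1\}$ otherwise.

The only new case of \eqref{eq:ratio} is $\emptyset\ne\cO\setminus\S\subseteq\T$. If some $j\in\cO\setminus\S$ has $f(\S\cup\{j\})=1$, then $f_j(\S)\ge f(\T\mid\S)$. If none does, these sensors have the same gains under $f$ and $g$. By \eqref{eq:sum}, the gains then sum to at least $\gamma\ge\gamma f(\T\mid\S)$.

A feasible set has $a\le1$, or $a=2$ and $b\le k$, so $\psi(\S)\le\alpha$. If also $|\S\cap\cO|\le2$, then $f(\S)\le\alpha\gamma+4(3k+2)\gamma^2$, which is below $0.9\gamma$ for small $\gamma$. All sets of size at least $1/(4\gamma^2)$ have value $1=f(\cO)$. Apply Lemma~\ref{lem:hide} with $d=3$ and $\bar f=\min\{1,\gamma\psi(\S)+4\gamma^2|\S|\}$.
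\end{proof}

The gap $\epsilon$ in (a) is small. The gap in (b) is a fixed fraction of the target, since $1-e^{-\gamma}\ge0.95\gamma$ for $\gamma\le0.1$. In particular, the $O(n^2)$-query result of~\cite{Jiang} has no analogue with factor $1-e^{-\gamma}$ for general submodularity ratios.

\section{Conclusion}
For objectives with WSC $w$, the optimal factor $1-e^{-1/w}$ can be approached under any budget with a linear number of queries and no randomness. A simple sampling rule also improves the guarantee of MRG without a martingale assumption. Under the submodularity ratio alone, the same factor needs at least quadratically many queries, and at least cubically many when the ratio is small.

We have not determined whether the constant in Theorem~\ref{thm:main} can be made polynomial in $1/\epsilon$ for all $w$, or whether the exponents in Theorem~\ref{thm:sep} are tight.

\end{document}
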